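# What locally verifiable network conditions guarantee about the age of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network conditions for distributed optimisation can be checked by the agents themselves if they concern one link at a time. Such conditions leave the dependence between links open. We ask how large the end-to-end age of information (AoI) can then be. Fixing one route and one timetable gives a union bound $U$ on the probability that the AoI exceeds a deadline. We show that essentially nothing better follows from the laws of the individual links. On a line of arbitrary renewal links, the worst-case probability lies between $U/(1+U+\min\{1,U\})$ and $\min\{1,U\}$, whatever the number of hops. The bound is also asymptotically exact for Markov fading channels as $U\to0$, and exact up to a factor of four on every network of memoryless links. Under the local conditions of Redder, Ramaswamy and Karl, the worst-case mean AoI over $L$ hops is of order $L\log L$. Finally, for a line of memoryless links we determine the worst-case mean, including its leading constant, when any $\ell$ consecutive links are known to be independent. The value for fully independent links is recovered if and only if $\ell/\log L\to\infty$.

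## I. Introduction

In distributed optimisation over a lossy network, agent $j$ computes its update from the newest value of agent $i$'s variable that has reached it. The age $\tau_{ij}(n)$ of this value at time $n$ is called the age of information (AoI). Redder, Ramaswamy and Karl [1] control the AoI through two conditions that can be verified locally: each link succeeds with a probability bounded away from zero, and each link forgets its own past exponentially fast. No assumption relates different links. This suits wireless networks, where fading and interference couple the links in unknown ways.

Suppose that local verification is perfect, so that the law of the entire success process of each link is known. The best available guarantee for a deadline $m$ is then

$$W(m)=\sup\ \mathbb P\big(\tau_{ij}(n)>m\big),\tag{1}$$

where the supremum runs over all joint laws of the links with the given individual laws.

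There is an elementary bound on (1). Choose a route, divide the $m$ slots among its hops in advance, and add up the probabilities that a hop fails throughout its share. Call the best such bound $U(m)$. It appears wasteful, since it ignores all other routes and does not let a packet spend time saved on one hop at the next. For $L$ identical memoryless links it is vacuous until $m$ is of order $L\log L$, although a sum of $L$ single-link ages has mean of order $L$ under every dependence. *Our question is whether local information can certify more than this timetable does, and how far the agents must look beyond single links if it cannot.*

Exact results on multi-hop AoI usually rely on independence. Ayan et al. [4] compute the AoI distribution for independent Bernoulli links. Kaswan and Ulukus [5] show that the mean AoI is additive over independent renewal links, and Tripathi et al. [6] treat randomised schedules that are independent across slots. For dependent links, [1] gives a second-moment bound that grows exponentially with the path length. Subsequent work proves finiteness of moments under weaker mixing conditions [2] and stability of the algorithms under weak moment conditions [3]. Noroozi and Fidler [7] obtain AoI upper bounds from network calculus.

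The closest earlier result is due to Burchard, Liebeherr and Ciucu [9]. They show that the $\mathcal O(L\log L)$ delay bounds of stochastic network calculus [8] have the right order, using a tandem of queues in which a packet keeps its service time at every node. That result concerns one queueing model and the order of the delay. We have no queues, the link laws are prescribed, and we determine the violation probability itself. Extremal problems with prescribed marginals are classical for a sum of two random variables [10], [11] and for the reliability of static networks [12]. Problem (1) differs because its marginals are processes, each read at a random time determined by the others.

*Main contribution:* We prove that the timetable bound is tight for arbitrary renewal links and for Markov fading links, uniformly in the number of hops (Theorem 1). For memoryless links, the same holds up to a factor of four on every topology (Theorem 2). From Theorem 1 we obtain the worst-case mean AoI under the conditions of [1], up to absolute constants (Theorem 3). We also give the sharp rule for combining AoI moments along a path (Theorem 4) and the asymptotically exact benefit of verifying $\ell$ neighbouring links jointly (Theorem 5).

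## II. Preliminaries

### A. Notation

- Time slots are integers. Intervals of slots are written $[a,b]=\{a,\dots,b\}$ and are empty if $b<a$.
- $|X|$ is the cardinality of a set $X$, and $x^+=\max\{x,0\}$.
- A path is a sequence of consecutive directed edges. Nodes may repeat.

### B. Couplings

A coupling of given laws is a joint law that has them as marginals. We use the finite form of Strassen's theorem [13], which is the weighted version of Hall's marriage theorem. Let $X$ and $Y$ take finitely many values, and let $R$ be a relation between their values. A coupling with $(X,Y)\in R$ almost surely exists if and only if

$$\mathbb P(X\in\mathcal A)\le\mathbb P\big((x,Y)\in R\text{ for some }x\in\mathcal A\big)\quad\text{for all sets }\mathcal A.\tag{2}$$

## III. Problem setup

### A. Graph-based network model

Let $(V,E)$ be a finite directed graph. Fix agents $i\ne j$ such that the hop distance $L$ from $i$ to $j$ is finite. Each edge $e$ has a random set $S_e\subset\mathbb Z$ of slots in which it is available and transmits successfully. Put $A_e^n=\{n\in S_e\}$. We say that $e$ is *down on* a set $D$ if $S_e\cap D=\emptyset$.

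Agents forward the newest information they hold. A *passage* of a path $\mathcal P=(e_1,\dots,e_h)$ is a sequence $t_1\le\dots\le t_h$ with $t_k\in S_{e_k}$. The AoI variables are

$$\tau_{\mathcal P}(n)=n-\sup\{t_1:\ (t_1,\dots,t_h)\text{ is a passage with }t_h\le n\},\qquad \tau_{ij}(n)=\min_{\mathcal P}\tau_{\mathcal P}(n),$$

where the minimum is over paths from $i$ to $j$. For a single edge we write $\tau_e(n)$. Thus $\tau_e(n)>w$ means that $e$ is down on $[n-w,n]$. As in [1], we neglect processing latencies.

### B. The timetable bound

If the law of each $S_e$ is stationary, put $F_e(w)=\mathbb P(\tau_e(n)>w)$. For integers $m\ge0$ define

$$U(m)=\min_{\mathcal P=(e_1,\dots,e_h)}\ \ \min_{w_1+\dots+w_h=m}\ \sum_{k=1}^hF_{e_k}(w_k),\tag{3}$$

with integers $w_k\ge0$. Deleting a cycle does not increase the inner minimum, so the outer minimum is attained.

The supremum in (1) is over all couplings of the laws of the $S_e$. It does not depend on $n$, because a coupling can be shifted in time. A coupling need not be jointly stationary.

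### C. Assumptions

Each result states which of the following assumptions it uses. All of them concern single edges.

**Assumption (A1).** There are $p\in(0,1)$ and $q\in[0,1)$ such that, for all $e$ and $n>t$,

$$\mathbb P(A_e^n)\ge p,\qquad \big|\mathbb P(A_e^n\mid\mathcal F_e^t)-\mathbb P(A_e^n)\big|\le q^{\,n-t},$$

where $\mathcal F_e^t=\sigma(A_e^k:k\le t)$.

**Assumption (A2).** Each $S_e$ is stationary and almost surely nonempty. There is $\kappa\ge1$ such that, with $\mathbb P_y=\mathbb P(\,\cdot\mid y\in S_e)$,

$$\kappa^{-1}\,\mathbb P_y(A)\mathbb P_y(B)\le\mathbb P_y(A\cap B)\le\kappa\,\mathbb P_y(A)\mathbb P_y(B)$$

whenever $A$ depends only on the slots of $e$ before $y$, and $B$ only on those after $y$.

**Assumption (A3).** For each $e$, the events $A_e^n$, $n\in\mathbb Z$, are independent with a common probability $p_e\in(0,1)$.

(A1) is the network assumption of [1], stated for events $A_e^n$ that include the availability of the edge. (A2) holds with $\kappa=1$ for every stationary renewal process. This includes memoryless links, two-state on-off Markov links, periodic schedules and links with heavy-tailed outages. Section V-A verifies (A2) for Markov fading channels.

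## IV. Analysis of the worst-case AoI

### A. Timetables and fronts

The first lemma is the usual union bound. Its version for two equal halves is used in [1].

**Lemma 1.** *Let $\mathcal P$ be the concatenation of paths $\mathcal P_1,\dots,\mathcal P_h$, and let $w_1,\dots,w_h\ge0$ be real. Under every coupling,*

$$\mathbb P\Big(\tau_{\mathcal P}(n)>\sum_kw_k\Big)\le\sum_k\sup_t\mathbb P\big(\tau_{\mathcal P_k}(t)>w_k\big).$$

*In particular, $W(m)\le\min\{1,U(m)\}$ for stationary edges.*

*Proof.* Put $n_k=n-\sum_{l>k}\lfloor w_l\rfloor$. If $\tau_{\mathcal P_k}(n_k)\le w_k$ for all $k$, then each $\mathcal P_k$ has a passage within $[n_{k-1},n_k]$. Together these form a passage of $\mathcal P$ within $[n_0,n]$. ∎

For lower bounds we let an outage travel through the network just ahead of the packet.

**Definition 1.** Fix $m\ge0$. A **front** is a map $T:V\to\mathbb Z$ with $T_i\le0$ and $T_j>m$. Its **demand** on an edge $e=(v,v')$ is

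$$D_e(T)=[T_v,T_{v'}-1]\cap[0,m].$$

For a finite family $\mathcal D$ of nonempty finite intervals, let $K_e(\mathcal D)$ be the probability that $e$ is down on at least one member of $\mathcal D$.

**Lemma 2.**

*(i) If $T$ is a front and every edge $e$ is down on $D_e(T)$, then $\tau_{ij}(m)>m$.*

*(ii) Let $\mu$ be a measure on fronts with total mass $\rho\le1$. Suppose that*

$$\mu\{T:D_e(T)\in\mathcal D\}\le K_e(\mathcal D)\tag{4}$$

*for every edge $e$ and every family $\mathcal D$ of nonempty subintervals of $[0,m]$. Then $W(m)\ge\rho$.*

*Proof.* (i) Suppose a passage from $i$ to $j$ lies within $[0,m]$. If it crosses $(v,v')$ in a slot $t\ge T_v$, then $t\ge T_{v'}$, since the edge is down on its demand. Its first slot is at least $T_i$. By induction its last slot is at least $T_j>m$, a contradiction.

(ii) Let $\Xi$ be distributed according to $\mu$ on fronts, and equal to a dummy value with probability $1-\rho$. The dummy value has empty demands. By (2) and (4), we can couple $D_e(\Xi)$ and $S_e\cap[0,m]$ so that they are disjoint. Families containing the empty set satisfy (2) trivially.

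Given $\Xi$, draw the sets $S_e\cap[0,m]$ independently from their conditional laws given $D_e(\Xi)$. Then draw the rest of each $S_e$ from its conditional law given $S_e\cap[0,m]$. Every edge has its prescribed law, and (i) applies with probability $\rho$. ∎

### B. Supply of outages on a single edge

It remains to verify (4), which concerns one edge at a time. In this subsection we fix an edge satisfying (A2) and drop the index $e$. Put

$$f(l)=\mathbb P(\tau(n)=l),\qquad g(r)=|\{l\ge1:f(l)>r\}|\quad(r>0).$$

The number $f(l)$ is the probability of a success in a given slot followed by $l$ failures. Hence $f$ is nonincreasing and $\sum_{l\ge0}f(l)=1$. It is also the difference between the probabilities of being down on $l$ and on $l+1$ consecutive slots. Reversing time therefore preserves $f$, and it preserves (A2).

The difficulty is that outages can be strongly dependent. For a nearly periodic link, one outage almost determines the positions of the others. The next lemma controls this dependence on average.

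**Lemma 3.** *Let $\mathcal D$ be a finite family of nonempty finite intervals and $K=K(\mathcal D)$. Let $d^-(y)$ be the $\mathbb P_y$-probability that the edge is down on a member of $\mathcal D$ lying entirely before $y$. Define $d^+(y)$ likewise for members after $y$. If $s$ belongs to a member of $\mathcal D$ with $w$ slots, then for all $N\ge1$,*

$$\sum_{y=s}^{s+N-1}d^-(y)\le\kappa K(N+w-1),\qquad\sum_{y=s-N+1}^{s}d^+(y)\le\kappa K(N+w-1).$$

*Proof.* By time reversal it suffices to prove the first inequality. Let the member containing $s$ be $[u,u+w-1]$, and put $z=s+N-1$. For $t\in[s,z+w-1]$ consider the following events.

- For each $y\in[s,\min\{t,z\}]$: the last success up to $t$ is $y$, and the edge is down on a member of $\mathcal D$ before $y$. By (A2), this has probability at least $\kappa^{-1}d^-(y)f(t-y)$.
- If $t\ge u+w-1$: the edge is down on $[u,t]$. This has probability $F(t-u)$.

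For fixed $t$ these events are disjoint, and each implies that the edge is down on a member of $\mathcal D$. Summing over the $N+w-1$ values of $t$ gives

$$K(N+w-1)\ge\kappa^{-1}\sum_{y=s}^zd^-(y)\big(1-F(z+w-1-y)\big)+\sum_{l=w-1}^{z+w-1-u}F(l).$$

Since $u\le s$, the last sum is at least $\sum_{y=s}^zF(z+w-1-y)$. Since $\kappa^{-1}d^-(y)\le1$, the right-hand side is then at least $\kappa^{-1}\sum_{y=s}^zd^-(y)$. ∎

The key step selects at most one of the outages that could serve a demand. The idea resembles fair contention resolution [14], where the competing requests are independent. Lemma 3 takes the place of independence.

**Lemma 4 (Key lemma).** *Let $I(r)$, $r>0$, be intervals of slots with $I(r')\subset I(r)$ for $r<r'$, and suppose that $U=\int_0^\infty|I(r)|\,dr<\infty$. Let $X(r)\subset I(r)$ be empty outside finitely many disjoint real intervals, called bands. Suppose that on each band $g$, $I$ and $X$ are constant, with $g\ge1$ and $X\ne\emptyset$. Then the family*

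$$\mathcal D=\{[x,x+g(r)-1]:\ r>0,\ x\in X(r)\}$$

*satisfies*

$$K(\mathcal D)\ge\frac{\int_0^\infty|X(r)|\,dr}{1+\kappa^2\big(U+\min\{1,U\}\big)}.$$

*Proof.* Write $K=K(\mathcal D)$. We may assume that $\mathcal D$ is nonempty.

*First part (a pivot slot).* List the intervals $[x,x+g(r)-1]$ band by band, in order of decreasing $r$. Let the first be $[u,u+w-1]$. Since $g$ is nonincreasing, all listed intervals have at least $w$ slots. Hence all bands lie in $(0,f(w))$. Note that $wf(w)\le1$.

Take the longest initial part of the list whose intervals have a common slot, and let $s$ be such a slot. Call a band *bad* if one of its intervals does not contain $s$.

In a bad band, the intervals listed up to that one have no common slot, so two of them are disjoint. Their first slots differ by at least $w$, and both belong to $I(r)$ by nestedness. Thus $|I(r)|\ge w$ on bad bands, and

$$\int_{\text{bad bands}}\big(|I(r)|+w\big)\,dr\le U+\min\{1,U\}.\tag{5}$$

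*Second part (selection).* An *outage* is a maximal run of failures. Give each outage of $l$ slots an independent rank, uniform on $[f(l+1),f(l))$. This is exactly the set on which $g=l$. An outage of $l$ slots starts in a given slot with probability $f(l)-f(l+1)$. Therefore the probability that an outage starts in a given slot and has its rank in a given band equals the length of that band.

Call an outage a *hit* if its first slot $x$ and its rank $r$ satisfy $x\in X(r)$. Every hit is a member of $\mathcal D$. We reject a hit in the following two cases:

- it lies entirely after $s$, and the edge is down on a member of $\mathcal D$ before the successful slot $x-1$;
- it lies entirely before $s$, and the edge is down on a member of $\mathcal D$ after the successful slot $x+g(r)$.

At most one hit survives. Indeed, of any two hits, either the later lies entirely after $s$ or the earlier lies entirely before $s$, and that one is rejected. Hence $K$ is at least the expected number of surviving hits. Applying (A2) at $x-1$ and at $x+g(r)$, respectively, gives

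$$K\ge\int_0^\infty\big(|X(r)|-\kappa R(r)\big)\,dr,\tag{6}$$

where

$$R(r)=\sum_{\substack{x\in X(r)\\x>s}}d^-(x-1)+\sum_{\substack{x\in X(r)\\x+g(r)\le s}}d^+\big(x+g(r)\big).$$

*Third part (the rejected mass).* Outside bad bands, $R(r)=0$. In a bad band write $I(r)=[a,b]$. We have $a\le u\le b$ and $u\le s\le u+w-1$.

If $b>s$, Lemma 3 with $N=b-s$ bounds the first sum by $\kappa K(b-s+w-1)$. If $a+g(r)\le s$, Lemma 3 with $N=s-a-g(r)+1$ bounds the second sum by $\kappa K(s-a)$, because $g(r)\ge w$. In the remaining cases the respective sum is empty and its bound is nonnegative. Therefore

$$R(r)\le\kappa K(b-a+w-1)\le\kappa K\big(|I(r)|+w\big).$$

With (5) and (6) we obtain $K\ge\int|X(r)|\,dr-\kappa^2K(U+\min\{1,U\})$, which is the claim. ∎

### C. Main results

Call the network *layered* if, for each $k\le L$, all edges from a node at distance $k-1$ from $i$ to a node at distance $k$ have the same law. A line with arbitrary edge laws is layered. So is an arbitrary graph whose edges share one law.

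**Theorem 1.** *Let the network be layered and satisfy (A2). For every $m\ge0$, with $U=U(m)$,*

$$\frac{U}{1+\kappa^2\big(U+\min\{1,U\}\big)}\le W(m)\le\min\{1,U\}.$$

*Proof.* The upper bound is Lemma 1. Let $F_k,f_k,g_k$ belong to the common law of the edges from distance $k-1$ to distance $k$. Every path from $i$ to $j$ uses such an edge for each $k\le L$, and a shortest path uses no others. Hence a shortest path attains the minimum in (3).

Put $G_k=g_1+\dots+g_k$ and $G_0=0$. We first show that

$$U=\int_0^\infty\big(G_L(r)-m\big)^+dr.\tag{7}$$

We have

$$F_k(w)=\sum_{l>w}f_k(l)=\int_0^\infty(g_k(r)-w)^+dr.$$

If $\sum_kw_k=m$, then $\sum_k(g_k-w_k)^+\ge(G_L-m)^+$. This gives one inequality in (7).

For the other, select the $m$ largest of the numbers $f_k(l)$ with $k\le L$ and $l\ge1$. Break ties so that, for each $k$, the selected indices form an initial segment $1,\dots,w_k$. For each $r$, either $g_k(r)\le w_k$ for all $k$, or $g_k(r)\ge w_k$ for all $k$. This allocation therefore gives equality, and (7) follows.

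Let $\delta(v)$ be the minimum of $L$ and the distance from $i$ to $v$. For $r>0$ and $x\in[m+1-G_L(r),0]$, define the front

$$T_v=x+G_{\delta(v)}(r).$$

Put $c=1/(1+\kappa^2(U+\min\{1,U\}))$. Let $\mu$ be $c$ times the image of counting measure in $x$ and Lebesgue measure in $r$. By (7), its total mass is $cU\le1$.

We verify (4). An edge $e=(v,v')$ has only empty demands unless $\delta(v)=k-1$ and $\delta(v')=k$ for some $k$. In that case its demand is $[y,y+g_k(r)-1]\cap[0,m]$, where $y=x+G_{k-1}(r)$ ranges over

$$I(r)=\big[m+1-(g_k+\dots+g_L)(r),\ G_{k-1}(r)\big].$$

These intervals shrink as $r$ increases, and $\int|I(r)|\,dr=U$ by (7).

Given $\mathcal D$, let $X(r)$ consist of those $y\in I(r)$ whose demand belongs to $\mathcal D$. On $r\ge\varepsilon>0$ the functions $g_1,\dots,g_L$ have finitely many jumps, so Lemma 4 applies to $X$ restricted to this range. An edge that is down on an interval is also down on its intersection with $[0,m]$. Hence

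$$K_e(\mathcal D)\ge c\int_\varepsilon^\infty|X(r)|\,dr.$$

Letting $\varepsilon\to0$ gives (4). Lemma 2 now yields $W(m)\ge cU$. ∎

For fixed $\kappa$, the ratio $W/U$ thus tends to one as $U\to0$, uniformly in the number of hops and in the edge laws. For renewal links, the two bounds differ by a factor of at most three, and their ratio also tends to one as $U\to\infty$.

Stationarity alone would not suffice. On a line, let each edge succeed in every third slot, with uniform phase, with probability $\varepsilon$, and in all slots otherwise. Then $U(L)=L\varepsilon/3$. The AoI is at most twice the number of periodic edges, so Markov's inequality gives $W(L)\le2\varepsilon$ for every $L$.

For memoryless links we can drop all restrictions on the topology.

**Theorem 2.** *Let an arbitrary network satisfy (A3), and put $\overline U=\min\{1,U(m)\}$. Then*

$$\frac{\overline U}{4}\le\frac{\overline U}{3+\overline U}\le W(m)\le\overline U.$$

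*Proof.* Let $U_v(t)$ be the bound (3) with destination $v$ and deadline $t$. Set $U_i=0$, and $U_v=\infty$ if $v$ is unreachable. These functions are nonincreasing. Extending a timetable by the edge $e=(v,v')$ shows that

$$U_{v'}(b)\le U_v(a)+(1-p_e)^{b-a+1}\qquad(0\le a\le b).$$

For real $0\le z<\overline U$, let $T_v(z)$ be the least $t\in[0,m]$ with $U_v(t)\le z$, or $m+1$ if there is none. Then $T(z)$ is a front. If $D_e(T(z))$ contains a nonempty interval $[a,b]$, then $U_v(a)\le z<U_{v'}(b)$. Hence

$$\operatorname{Leb}\{z:D_e(T(z))\supset[a,b]\}\le(1-p_e)^{b-a+1}.\tag{8}$$

Fix $e$ and a family $\mathcal D$ as in (4). Write $p=p_e$, $K=K_e(\mathcal D)$ and $\nu=\operatorname{Leb}\{z:D_e(T(z))\in\mathcal D\}$. For $x\in\mathbb Z$, let $l_x$ be the least $l$ such that $[x,x+l-1]$ contains a member of $\mathcal D$, with $l_x=\infty$ if there is none. Put $H=\sum_xp(1-p)^{l_x}$.

For each $x$ with $l_x<\infty$, consider the event that $x-1$ is successful, the edge is down on $[x,x+l_x-1]$, and it is down on no member of $\mathcal D$ before $x-1$. These events are disjoint. By (A3), each has probability at least $p(1-p)^{l_x}(1-K)$. Thus $K\ge H(1-K)$, that is, $K\ge H/(1+H)$.

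Now put $s=\lfloor1/p\rfloor$. A member of $\mathcal D$ that starts in $[x,x+s-1]$ ends at or after $x+l_x-1$. The set of $z$ with such a demand therefore has measure at most $(1-p)^{l_x-s+1}$. For $l_x\ge s$ this follows from (8), and for $l_x<s$ from $\overline U\le1$. Summing over $x$ counts each demand $s$ times, so

$$H\ge sp(1-p)^{s-1}\nu\ge\Big(\frac s{s+1}\Big)^s\nu\ge\frac\nu3.$$

The middle step uses that $p(1-p)^{s-1}$ increases for $1/(s+1)\le p\le1/s$.

It follows that $K\ge\nu/(3+\nu)\ge\nu/(3+\overline U)$. So (4) holds for the image of Lebesgue measure under $z\mapsto T(z)$, divided by $3+\overline U$. Lemmas 1 and 2 complete the proof. ∎

Thus flooding over all routes improves the certifiable violation probability by at most a factor of four over one route with a fixed timetable. We now return to the conditions of [1].

**Theorem 3.** *Under (A1), for every coupling and every $n$,*

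$$\mathbb E[\tau_{ij}(n)]\le52\,\frac{L\ln(2L)}{p(1-q)}.$$

*Conversely, let $p\le1/2$. On every graph, and for every $n$, there are edges satisfying (A1) for which*

$$\mathbb E[\tau_{ij}(n)]\ge\frac1{24}\,\frac{L\ln(2L)}{p(1-q)}.$$

*Proof.* Put $\theta=p(1-q)$ and $s=\lceil1/\theta\rceil\le2/\theta$. Then $q^s\le\exp(-1/p)\le p/2$. Fix an edge and a slot $t$, and let

$$Z=\sum_{k=t+s+1}^{t+2s}\frac{\mathbf 1_{A^k}}{\mathbb P(A^k)}.$$

By (A1), $\mathbb E[Z\mid\mathcal F^t]\ge s/2$. For $t<k\le k'$ we also have

$$\mathbb P(A^k\cap A^{k'}\mid\mathcal F^t)\le\mathbb P(A^k\mid\mathcal F^t)\big(\mathbb P(A^{k'})+q^{k'-k}\big).$$

Summing over pairs gives

$$\mathbb E[Z^2\mid\mathcal F^t]\le2(s+1/\theta)\,\mathbb E[Z\mid\mathcal F^t]\le4s\,\mathbb E[Z\mid\mathcal F^t].$$

By the Cauchy–Schwarz inequality, $\mathbb P(Z>0\mid\mathcal F^t)\ge1/8$. An edge is therefore down on $2sk$ given consecutive slots with probability at most $(7/8)^k$. Lemma 1 on a shortest path gives

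$$\mathbb P\big(\tau_{ij}(n)>2sLk\big)\le L(7/8)^k.\tag{9}$$

Consequently,

$$\mathbb E[\tau_{ij}(n)]\le2sL\sum_{k\ge0}\min\{1,L(7/8)^k\}\le\frac{4L}\theta(8\ln L+9)\le\frac{52L\ln(2L)}\theta.$$

For the converse, let each edge repeat its previous outcome with probability $q$, and otherwise draw a new outcome with success probability $p$. The stationary version of this chain satisfies (A1), and it satisfies (A2) with $\kappa=1$. Its tail $F(w)=(1-p)(1-\theta)^w$ is convex, so $U(Lw)=LF(w)$.

Take $w=\lfloor\ln(2L)/(2\theta)\rfloor$. Since $1-\theta\ge\exp(-2\theta)$, we get $U(Lw)\ge1/4$. The coupling constructed for Theorem 1 then has $\mathbb P(\tau_{ij}(n)>Lw)\ge1/6$, so its mean AoI is at least $(Lw+1)/6$. If $w\ge1$, the claim follows from $w\ge\ln(2L)/(4\theta)$. If $w=0$, then $\ln(2L)<2\theta\le1$, so $L=1$ and the claimed bound is below $1/12$. ∎

By the Borel–Cantelli lemma, (9) also gives $\tau_{ij}(n)\in\mathcal O(\log n)$ almost surely, in place of the $\mathcal O(\sqrt n)$ bound of [1]. If only a moment of each link's AoI is known, the cost of dependence is larger.

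**Theorem 4.** *Let $\mathcal P=(e_1,\dots,e_L)$ be a line of stationary edges, and let $\gamma>0$. Under every coupling,*

$$\mathbb E[\tau_{\mathcal P}(n)^\gamma]^{\frac1{\gamma+1}}\le\sum_{k=1}^L\mathbb E[\tau_{e_k}(n)^\gamma]^{\frac1{\gamma+1}}.$$

*For every $L$ and $\gamma$, the ratio of the two sides can be arbitrarily close to one.*

*Proof.* Let $b_k$ be the $k$-th term on the right and $B=\sum_kb_k$. We may assume $0<B<\infty$. By Lemma 1,

$$\mathbb P(\tau_{\mathcal P}(n)>t)\le\sum_k\mathbb P\big(\tau_{e_k}(n)>tb_k/B\big).$$

Terms with $b_k=0$ vanish. Integrating against $\gamma t^{\gamma-1}dt$ gives $\mathbb E[\tau_{\mathcal P}(n)^\gamma]\le\sum_kB^\gamma b_k=B^{\gamma+1}$.

For sharpness, let $Z$ be uniform on $[1,2Lw]$. Let $e_k$ fail exactly on $Z+[(k-1)w,kw-1]+2Lw\mathbb Z$. Each edge then has $\gamma$-th moment $(2Lw)^{-1}\sum_{l=1}^wl^\gamma$. By Lemma 2(i), shifted in time, $\tau_{\mathcal P}(Z+t)>t$ for $0\le t<Lw$. By periodicity, the path has $\gamma$-th moment at least $(2Lw)^{-1}\sum_{l=1}^{Lw}l^\gamma$. Now let $w\to\infty$. ∎

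Under unknown dependence it is thus the square roots of the mean ages that add. For $L=\gamma=2$, the example also shows that the constant $2$ in [1, Lemma 2] must be $4$. This does not affect the finiteness statement for which that lemma is used.

## V. Practical verifiability

### A. Markov fading channels

Let an edge be driven by a stationary, irreducible and aperiodic Markov chain with finitely many states. Given the states, let the slots succeed independently, with state-dependent probabilities in $(0,1)$. We check (A2).

Choose $h$ such that all $h$-step transition probabilities are positive. From any state at time $y$, each combination of a success pattern on $[y+1,y+h]$ and a state at time $y+h$ has probability at least some $\delta>0$. Conditioning on this combination shows that the probabilities of a future event $B$ from two different states at time $y$ differ by a factor of at most $1/\delta$. Both $\mathbb P_y(B)$ and $\mathbb P_y(B\mid A)$ are averages of these probabilities. Hence (A2) holds with $\kappa=1/\delta$, and Theorem 1 applies.

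### B. Verifying several links jointly

Better guarantees require information about more than one link. Neighbouring agents could, for example, compare their reception records and test them for independence.

Consider a line of $L$ edges satisfying (A3) with a common success probability $p$. Call a coupling *$\ell$-independent* if any $\ell$ consecutive edges have mutually independent success processes. Let $M(L,\ell)$ be the supremum of $\mathbb E[\tau_{ij}(n)]$ over such couplings. For $\ell=1$ there is no restriction. For $\ell=L$, the mean is $La_0$ with $a_0=(1-p)/p$ [4].

Put $\lambda=-\ln(1-p)$ and

$$\Lambda(a)=a\ln\frac{a}{(1+a)(1-p)}-\ln\big(p(1+a)\big),\qquad a\ge a_0.$$

This is the Cramér rate function of the single-link AoI. It increases from $0$ to $\infty$, and $\Lambda(a)/a\to\lambda$. The following theorem is proved in the Appendix.

**Theorem 5.** *Fix $p\in(0,1)$. As $L\to\infty$, uniformly in $1\le\ell\le L$,*

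$$M(L,\ell)=(1+o(1))\,L\,\Lambda^{-1}\Big(\frac{\ln L}{\ell}\Big).$$

*The same holds if the supremum is restricted to jointly stationary and ergodic couplings.*

The formula has three consequences:

- For fixed $\ell$, $M(L,\ell)\sim L\ln L/(\lambda\ell)$.
- $M(L,\ell)\in\mathcal O(L)$ if and only if $\ell$ is at least of order $\log L$.
- $M(L,\ell)\sim La_0$ if and only if $\ell/\log L\to\infty$.

The age per hop is the constant in the Erdős–Rényi law for the largest average of $\ell$ consecutive terms among $L$ independent ones [15]. In the worst case, the packet meets such an exceptionally slow stretch all along its route.

For $\ell=1$, the coupling used in the proof is simply $S_{e_{k+1}}=S_{e_k}+w$. It describes one fading pattern that drifts along the route at constant speed.

## VI. Numerical example

Consider a line of $L=10$ memoryless edges with $p=1/2$. By convexity, $U(10w)=10\cdot2^{-(w+1)}$. For independent edges the violation probability is $2^{-(m+10)}\sum_{k=0}^9\binom{m+10}k$. The table evaluates these formulas and the bounds of Theorem 1, with the bounds rounded outwards.

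| Deadline $m$ | Independent edges | Lower bound on $W(m)$ | Upper bound on $W(m)$ |
|---|---|---|---|
| 40 | $2.8\cdot10^{-6}$ | 0.192 | 0.313 |
| 60 | $6.4\cdot10^{-11}$ | 0.0675 | 0.0782 |
| 90 | $1.7\cdot10^{-18}$ | 0.00957 | 0.00977 |

At $m=90$, Theorem 1 determines the worst case to about two percent. It exceeds the value for independent edges by more than fifteen orders of magnitude, although each edge on its own is a sequence of fair coin tosses in both networks.

## VII. Conclusion and future work

Conditions on individual links certify essentially what one route with a fixed timetable achieves. Under the conditions of [1], the worst-case mean AoI is of order $L\log L$. For memoryless links, independence checks over a bounded number of hops do not change this order.

Two questions remain open. Theorem 1 needs a layered network and Theorem 2 needs memoryless links, and we do not know whether both restrictions can be removed at once. Also, the couplings in these two theorems are built for a given time and deadline. Theorem 5 shows that joint stationarity does not reduce the leading term of the mean for identical memoryless links, but we have not determined its effect on the violation probability.

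## References

[1] A. Redder, A. Ramaswamy and H. Karl, "Practical sufficient conditions for convergence of distributed optimisation algorithms over communication networks with interference," arXiv:2105.04230, 2021.

[2] A. Redder, A. Ramaswamy and H. Karl, "Distributed gradient-based optimization in the presence of dependent aperiodic communication," arXiv:2201.11343, 2022.

[3] A. Redder, A. Ramaswamy and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091, 2023.

[4] O. Ayan, H. M. Gürsu, A. Papa and W. Kellerer, "Probability analysis of age of information in multi-hop networks," arXiv:1911.09957, 2019.

[5] P. Kaswan and S. Ulukus, "Age of information with non-Poisson updates in cache-updating networks," arXiv:2301.13830, 2023.

[6] V. Tripathi, R. Talak and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217, 2021.

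[7] M. Noroozi and M. Fidler, "A min-plus model of age-of-information with worst-case and statistical bounds," arXiv:2112.11934, 2021.

[8] F. Ciucu, A. Burchard and J. Liebeherr, "Scaling properties of statistical end-to-end bounds in the network calculus," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[9] A. Burchard, J. Liebeherr and F. Ciucu, "On superlinear scaling of network delays," *IEEE/ACM Trans. Netw.*, vol. 19, 2011.

[10] G. D. Makarov, "Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed," *Theory Probab. Appl.*, vol. 26, 1981.

[11] L. Rüschendorf, "Random variables with maximum sums," *Adv. Appl. Probab.*, vol. 14, 1982.

[12] E. Zemel, "Polynomial algorithms for estimating network reliability," *Networks*, vol. 12, 1982.

[13] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

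[14] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory of Computing*, vol. 6, 2010.

[15] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, 1970.

## Appendix: Proof of Theorem 5

Extend $\Lambda$ by zero on $0\le a\le a_0$. The extension is convex, with $\Lambda(0)=0$ and $0\le\Lambda'\le\lambda$. In particular, $\Lambda(a)/a$ is nondecreasing.

Consider a path of $\ell$ independent edges. Tracing the freshest passage backwards from the last edge shows that its AoI $Y_\ell$ is a sum of $\ell$ independent variables, each with law $p(1-p)^l$ on $l\ge0$. Chernoff's inequality gives

$$\mathbb P(Y_\ell>\ell a)\le\exp(-\ell\Lambda(a)).\tag{10}$$

For an integer $w\ge\ell a_0$, put $N=w+\ell$. The standard estimate $\binom Nw\ge(N+1)^{-1}(N/w)^w(N/\ell)^\ell$ gives

$$\mathbb P(Y_\ell=w)=\frac\ell N\binom Nwp^\ell(1-p)^w\ge\frac{\exp(-\ell\Lambda(w/\ell))}{(w+\ell+1)^2}.\tag{11}$$

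Throughout the proof, let $a=\Lambda^{-1}(\ln L/\ell)$.

*First part (upper bound).* We may assume $\ell\le\lceil\ln^2L\rceil$. Indeed, reducing a larger $\ell$ to this value enlarges the class of couplings, and both values of $a$ lie between $a_0$ and $\Lambda^{-1}(1/\ln L)=a_0+o(1)$.

Split the line into $h=\lceil L/\ell\rceil$ blocks of at most $\ell$ edges. For real $t\ge1$ we have $\Lambda(ta)\ge t\Lambda(a)$. By (10), the AoI of a block exceeds $t\ell a$ with probability at most $L^{-t}$. Lemma 1 gives

$$\mathbb P\big(\tau_{ij}(n)>th\ell a\big)\le L^{1-t}.$$

Integrating over $t$,

$$\mathbb E[\tau_{ij}(n)]\le h\ell a\Big(1+\frac1{\ln L}\Big)=(1+o(1))La.$$

*Second part (choice of the coupling).* Fix $\varepsilon\in(0,1)$. If $(1-\varepsilon)a\le a_0$, independent edges already have mean AoI at least $(1-\varepsilon)La$.

Suppose therefore that $(1-\varepsilon)a>a_0$. Then $\Lambda(a)/a$ is bounded below by a positive constant. Hence $\ell a=a\ln L/\Lambda(a)\in\mathcal O(\ln L)$, and also $\ell\in\mathcal O(\ln L)$. Here and below, constants depend only on $p$ and $\varepsilon$.

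Put $w=\lceil(1-\varepsilon)\ell a\rceil$ and $\pi=\mathbb P(Y_\ell\ge w)$. We have

$$\ell\Lambda(w/\ell)\le\ell\Lambda\big((1-\varepsilon)a\big)+\lambda\le(1-\varepsilon)\ln L+\lambda.$$

By (11), $1/\pi\in\mathcal O(L^{1-\varepsilon}\ln^2L)$.

Let the first $\ell$ edges be independent, and define the others by

$$S_{e_{k+\ell}}=S_{e_k}+w.$$

Any $\ell$ consecutive edges are time shifts of the $\ell$ independent processes, one of each. The coupling is therefore $\ell$-independent and has the correct marginals. It is a shift-invariant function of an i.i.d. sequence, so it is jointly stationary and ergodic.

*Third part (lower bound).* Put $h=\lfloor L/\ell\rfloor$. Call a slot $x$ *blocked* if the first $\ell$ edges have no passage within $[x,x+w-1]$. This has probability $\pi$.

If $x$ is blocked, then for each $k\le h$ the $k$-th block of $\ell$ edges has no passage within $[x+(k-1)w,x+kw-1]$. By induction on $k$, a passage of the line that starts at or after $x$ ends at or after $x+hw$.

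Let $J\ge0$ be the least integer such that $x=n+1-(h-J)w$ is blocked. The successive candidates involve disjoint sets of slots, so $\mathbb E[J]\le1/\pi$. Since $x+hw>n$, every passage that ends by time $n$ starts before $x$. Hence $\tau_{ij}(n)\ge(h-J)w$, and

$$\mathbb E[\tau_{ij}(n)]\ge hw-\frac w\pi\ge(1-\varepsilon)(L-\ell)a-\mathcal O(L^{1-\varepsilon}\ln^3L).$$

As $a\ge a_0>0$, the right-hand side is $(1-\varepsilon-o(1))La$, uniformly in $\ell$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
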